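# The least number of controls for approximate controllability, in the uniform norm, of Euler equations in rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 3D rectangle, the five Stokes modes with frequencies in $\{0,1\}^3$ are shown to generate all the others. For smooth data compatible with reflection in the faces, they approximately control the Euler system, and the Navier–Stokes system under Lions boundary conditions, in every Sobolev norm. They also allow arbitrary curves to be tracked in $L^1$ in time. For classical solutions, no four continuous actuators, of any shape, control the Euler system in the uniform norm or give tracking in $L^1((0,T),C^2)$ at any viscosity. In dimension $d\ge3$ the exact number is $(d-2)2^{d-1}+1$.

## 1. Introduction

Let $d\ge3$ and $\Omega=(0,L_1)\times\dots\times(0,L_d)$. For times in $I_T:=(0,T)$ we study the controlled system

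$$
\begin{aligned}
&\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+h=\eta,\qquad \operatorname{div}u=0,\qquad u(0)=u_0,\\
&u_i=0\quad\text{and}\quad \nu\,\partial_{i}u_j=0\ \ (j\ne i)\qquad\text{on the faces }x_i\in\{0,L_i\}.
\end{aligned}\tag{1}
$$

Here $\nu\ge0$, the force $h$ is given, and the control $\eta$ takes values in a fixed finite-dimensional space $E$. For $\nu>0$ this is the Navier–Stokes system under Lions boundary conditions. For $\nu=0$ it is the Euler system.

For $d=3$ and $\nu>0$, Phan and Rodrigues [10] obtained approximate controllability from a saturating set of 81 eigenfunctions. They stressed that their control space does not depend on $\nu$, and suggested that fewer eigenfunctions might do. We determine how small $E$ can be if $\nu=0$ is allowed, or if the whole trajectory is to be controlled.

### 1.1. The evolutionary system

Let $\mathbb T:=\prod_i\mathbb R/2L_i\mathbb Z$. We denote by $X^s$ the space of divergence free fields in $H^s(\mathbb T,\mathbb R^d)$ such that $u(\sigma x)=\sigma u(x)$ for every diagonal matrix $\sigma$ with entries $\pm1$. Its norm is $|\cdot|_s$, and $X^\infty:=\bigcap_sX^s$. The uniform norm on $\overline\Omega$ is $|\cdot|_\infty$.

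Fields in $X^\infty$ satisfy the boundary conditions in (1). For $d=3$, restriction to $\Omega$ identifies $X^0,X^1,X^2$ with the spaces $H,V,\mathrm D(A)$ of [10].

With $\Pi$ the Leray projection, put
$$B(a,b):=\Pi\big((a\cdot\nabla)b\big),\qquad \mathcal B(a,b):=B(a,b)+B(b,a).$$
For data in $X^\infty$, system (1) becomes
$$\dot u-\nu\Delta u+B(u,u)+h=\eta.\tag{2}$$

Set $\theta_i:=\pi x_i/L_i$. For $k\in\mathbb Z^d$ and $w\in\mathbb R^d$ define
$$
\mathcal Y^k_w:=\sum_{i=1}^d\frac{L_i}{\pi}\,w_i\sin(k_i\theta_i)\prod_{j\ne i}\cos(k_j\theta_j)\,e_i,\qquad [k;w]:=\Pi\mathcal Y^k_w,\qquad F_k:=\{[k;w]\mid w\in\mathbb R^d\}.
$$
If $k$ has $r\ge1$ nonzero entries, then $F_k$ is a space of Stokes eigenfunctions of dimension $r-1$. The spaces $F_k$, $k\in\mathbb N^d$, are mutually orthogonal, where $\mathbb N=\{0,1,\dots\}$. Their algebraic sum $\mathcal P$ is dense in every $X^s$. Our control space is
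$$
E_*:=\bigoplus_{k\in\{0,1\}^d}F_k,\qquad \dim E_*=\sum_{r=2}^d\binom dr(r-1)=(d-2)2^{d-1}+1=:N_d .
$$
Thus $N_3=5$ and $N_4=17$.

The lower bound will hold in a larger class of solutions, with no symmetry assumption.

**Definition 1.1.** Let $h,\eta\in L^1(I_T,C(\overline\Omega))$. A solution of (1) is *regular* if $u\in C([0,T],C(\overline\Omega))\cap L^1(I_T,C^1(\overline\Omega))$ and, when $\nu>0$, also $u\in L^1(I_T,C^2(\overline\Omega))$.

### 1.2. Saturating sets and the number of controls

Controllability by low mode forcing goes back to Agrachev and Sarychev [1, 2]. Shirikyan [12] extended their method to strong 3D solutions. He replaces a finite-dimensional space $E\subset\mathrm D(A)$ by the largest subspace $\mathcal F_{\tt B}(E)\subset \mathrm D(A)$ whose elements have the form $a_0-\sum_jB(a_j,a_j)$ with $a_j\in E$. We use the variant of [10].

**Definition 1.2.** Let $\mathcal C$ be a finite subset of $X^\infty$ or, if $d=3$, of $\mathrm D(A)$. Put
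$$\mathcal G^0:=\operatorname{span}\mathcal C,\qquad \mathcal G^{j+1}:=\mathcal G^j+\big(\operatorname{span}\{\mathcal B(a,b)\mid a\in\mathcal C,\ b\in\mathcal G^j\}\cap X^2\big),\qquad \mathcal G^\infty:=\bigcup_j\mathcal G^j.$$
We call $\mathcal C$ *$({\tt L},\mathrm D(A))$-saturating* when $\mathcal G^\infty$ is dense in $X^0$.

The result of [10] is that the 81 modes with $k\in\{0,1,2,3\}^3$ give $\mathcal G^\infty=\mathcal P$, and that controls in the larger space $\mathcal G^1$ give approximate controllability in $V$. We show that a basis of $E_*$ already gives $\mathcal G^\infty=\mathcal P$ (Theorem 3.1). For $d=3$, no four elements of $\mathrm D(A)$ have this property (Theorem 2.2). The corresponding statement on controllability is the following.

**Main Theorem.** *Let $d\ge3$ and let the side lengths be arbitrary. Let $T>0$, $h\in C([0,T],X^\infty)$, and $u_0\in X^\infty$.*

**(A)** *Let $\hat u\in X^\infty$, $\tilde u\in C([0,T],X^\infty)$, $s\in\mathbb N$, and $\varepsilon>0$. For every $\nu\ge0$ there is a piecewise constant control $\eta\colon I_T\to E_*$ whose solution belongs to $C([0,T],X^\infty)$ and satisfies*
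$$|u(T)-\hat u|_s+\int_0^T|u(t)-\tilde u(t)|_s\,\mathrm dt<\varepsilon.\tag{3}$$
*As $\nu$ ranges over a bounded interval $[0,\nu_*]$, the control can be chosen from a fixed finite list, with $\sup_t|u(t)|_s$ bounded independently of $\nu$.*

**(B)** *Let $E\subset C(\overline\Omega,\mathbb R^d)$ be any subspace with $\dim E<N_d$. There is $\hat u\in E_*$ such that, for all $\nu\ge0$ and all $\eta\in L^1(I_T,E)$, every regular solution satisfies*
$$|u(T)-\hat u|_\infty+\nu\int_0^T|\Delta u(t)|_\infty\,\mathrm dt\ge1,\tag{4}$$
*the integral term being omitted if $\nu=0$. Moreover, for each $\nu\ge0$, some constant curve $\tilde u\in E_*$ lies at positive distance in $L^1(I_T,C^2(\overline\Omega))$ from the set of these solutions.*

So $N_d$ is the least number of controls for two problems:

- approximate controllability of the Euler system in the uniform norm, or in any $H^s$ with $s>d/2$;
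- tracking in $L^1(I_T,C^2(\overline\Omega))$, at any fixed $\nu\ge0$.

With fewer controls, a viscous solution that ends within $1/2$ of $\hat u$ must have size at least $1/(2\nu)$, in the sense of (4). With $E_*$, solutions that are bounded independently of $\nu$ suffice.

**Remark 1.3.** Part (B) needs norms that control integrals along edges, which the norms of $H$ and $V$ do not. We do not claim that five is minimal for density of $\mathcal G^\infty$ in $H$, or for steering only the final state at a fixed $\nu>0$. Corollary 2.3 gives what remains of the obstruction in $V$.

### 1.3. Motivation and further references

On the 3D torus, Nersisyan [8] proved controllability of the Euler system by finitely many modes; see also [5]. Nersesyan [7] proved tracking, in a relaxation norm, for the viscous system on the torus. He showed that forcing all modes with frequencies in a generating set of $\mathbb Z^3$ suffices in every Sobolev space, and he gave a six-dimensional control space. Recently, Buffe, Duca, and Parada [4] obtained finitely many localized actuators on the torus.

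Under Lions conditions, the planar rectangle is treated in [11], and Phan [9] treats the 3D cylinder with 260 modes. On the negative side, Shirikyan [13] showed that finite-dimensional forces cannot control the Euler system *exactly*. We know of no earlier determination of the least number of actuators of arbitrary shape in a 3D rectangle.

Our obstruction is Kelvin's circulation theorem, whose use on the boundary curves of a planar domain is classical. In a rectangle the edges are material curves for every Lipschitz flow. They form a graph with $N_d$ independent cycles. The main work is to show that $N_d$ controls are also enough.

Section 2 derives the Main Theorem from two algebraic results, Theorem 3.1 and Lemma 3.2. These are proved in Section 3.

## 2. Approximate controllability

### 2.1. The lower bound

Orient the edges of $\overline\Omega$. A *cycle* is a family $\gamma=(\gamma_e)$ of real weights on the edges whose incoming and outgoing sums agree at each vertex. The edge graph is connected and has $d2^{d-1}$ edges and $2^d$ vertices. Hence the cycles form a space of dimension $d2^{d-1}-2^d+1=N_d$. Define
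$$\Gamma_\gamma(v):=\sum_e\gamma_e\int_ev\cdot\mathrm dx,\qquad v\in C(\overline\Omega,\mathbb R^d).$$
If such a $v$ is a gradient in $\Omega$, its potential is in $C^1(\overline\Omega)$, and so $\Gamma_\gamma(v)=0$.

**Lemma 2.1.** *If $\gamma\neq0$, then $\Gamma_\gamma$ does not vanish identically on $E_*$. Further, every regular solution satisfies*
$$\Gamma_\gamma(u(t))=\Gamma_\gamma(u_0)+\int_0^t\Gamma_\gamma(\nu\Delta u-h+\eta)\,\mathrm d\tau,\qquad t\in[0,T].\tag{5}$$

*Proof.* Let $k\in\{0,1\}^d$ with $k_i=1$. Consider the edge parallel to $e_i$ on which $\theta_j=\epsilon_j\pi$ for $j\ne i$. The integral of $\mathcal Y^k_{e_i}$ along it, in the direction $e_i$, is
$$\frac{2L_i^2}{\pi^2}\prod_{j\ne i}(-1)^{k_j\epsilon_j}.$$
On edges of other directions the integral is zero. The characters of $(\mathbb Z/2\mathbb Z)^{d-1}$ form a basis of the functions on that group. Therefore some combination $U$ of these fields has $\int_eU\cdot\mathrm dx=\gamma_e$ for all $e$. Then $\Pi U\in E_*$ and $\Gamma_\gamma(\Pi U)=\sum_e\gamma_e^2>0$.

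On an edge parallel to $e_i$ we have $u_j=0$ for $j\ne i$, and $u_i=0$ at both endpoints. There $((u\cdot\nabla)u)_i=\partial_i(u_i^2/2)$, which integrates to zero. Now integrate (1) in time and apply $\Gamma_\gamma$. ∎

*Proof of part (B) of the Main Theorem.* Since $\dim E<N_d$, there is a cycle $\gamma\ne0$ such that $\Gamma:=\Gamma_\gamma$ vanishes on $E$. Normalize it so that $|\Gamma(v)|\le|v|_\infty$. Choose $Y\in E_*$ with $\Gamma(Y)=1$, and set
$$\hat u:=\Big(1+\Gamma(u_0)-\int_0^T\Gamma(h)\,\mathrm dt\Big)Y.$$
By (5),
$$\Gamma(\hat u-u(T))+\nu\int_0^T\Gamma(\Delta u)\,\mathrm dt=1,\tag{6}$$
and (4) follows.

Next, the control drops out of (5). The curves satisfying the resulting identity for almost every $t$ form a closed subset of $L^1(I_T,C^2(\overline\Omega))$. Suppose it contained two distinct constant curves $RY$ and $R'Y$. Subtraction would give $1=\nu t\,\Gamma(\Delta Y)$ for almost every $t$, which is impossible. So one of the curves $0$ and $Y$ is at positive distance from this subset. ∎

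The same functionals restrict saturating sets, at the regularity used in [10, 12].

**Theorem 2.2.** *Let $d=3$, and let $\mathcal C\subset\mathrm D(A)$ have at most four elements. Then $\mathcal G^\infty$ is not dense in $\mathrm D(A)$, and in particular it does not contain all the eigenfunctions. The same holds for the union of the iterates of $\operatorname{span}\mathcal C$ under $\mathcal F_{\tt B}$.*

*Proof.* Since $\mathrm D(A)\subset C(\overline\Omega)$, there is a nonzero $\Gamma=\Gamma_\gamma$ that is continuous on $\mathrm D(A)$ and vanishes on $\mathcal C$. It suffices to show that $\Gamma(Z)=0$ whenever a finite sum $Z=\sum_l\mathcal B(a^l,b^l)$, with $a^l,b^l\in X^2$, belongs to $X^2$.

Let $\rho_\delta$ be a standard mollifier on $\mathbb T$. Then $\Gamma(\rho_\delta*Z)\to\Gamma(Z)$, and mollified gradients have no circulation. For $a,b\in X^2$,
$$\big((a\cdot\nabla)b+(b\cdot\nabla)a\big)_i=\partial_i(a_ib_i)+\sum_{j\ne i}(a_j\partial_jb_i+b_j\partial_ja_i).$$
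Mollify this and integrate along an edge parallel to $e_i$. The first term tends to zero, because $a_ib_i$ is continuous and vanishes at the vertices.

For the other terms, recall that $a,b\in C^{1/2}\cap W^{1,6}$. For $j\neq i$, the components $a_j,b_j$ are $O(\delta^{1/2})$ in the $\delta$-neighbourhood of the edge, which has volume $O(\delta^2)$. By Hölder's inequality these terms contribute $O(\delta^{1/2}\delta^{-2}\delta^{5/3})=O(\delta^{1/6})$. Hence $\Gamma(Z)=0$. ∎

**Corollary 2.3.** *Let $d=3$ and $\nu=0$, and let $E$ and $\hat u$ be as in the proof of part (B). There is $C>0$ such that, for all small $\varepsilon>0$, a regular solution with $|u(T)-\hat u|_{H^1(\Omega)}\le\varepsilon$ satisfies*
$$|u(T)-\hat u|_{H^2(\Omega)}\ge C^{-1}\exp\big(1/(C\varepsilon^2)\big).$$

*Proof.* The functional $\Gamma$ is a vector measure on $\mathbb R^3$ whose Fourier transform is $O\big(\sum_i(1+|\xi_i|)^{-1}\big)$. Extend $v\in H^2(\Omega)$ to $\mathbb R^3$ by an operator bounded in both $H^1$ and $H^2$. The Cauchy–Schwarz inequality on $|\xi|\le R$ and on $|\xi|>R$ gives
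$$|\Gamma(v)|\le C_1\big(\sqrt{\log R}\,|v|_{H^1}+R^{-1}|v|_{H^2}\big),\qquad R\ge2.$$
By (6), $\Gamma(v)=1$ for $v=\hat u-u(T)$. Take $\sqrt{\log R}=1/(2C_1\varepsilon)$. ∎

### 2.2. The upper bound

We use the short-time scaling form of the Agrachev–Sarychev method, as in [5], together with the polarization argument of [10, Section 2]. It is enough to consider an integer $s>d/2+1$.

We recall the classical local theory for all $\nu\ge0$ (see [6, Chapter 3] and [14, Chapter 17]). Spatially smooth data have a unique local smooth solution, which continues as long as its $H^s$ norm stays bounded. By uniqueness, the reflection symmetries are preserved.

**Lemma 2.4.** *For each $K>0$ there are $\varepsilon_0,C>0$, independent of $\nu\geq 0$, with the following property. Let $J=[t_0,t_1]\subset[0,T]$, let $\eta\colon J\to E_*$ be piecewise constant, and let $v\in C(J,X^\infty)$ be piecewise $C^1$ with $\int_J|v|_{s+1}\le K$. Put*
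$$r:=\dot v-\nu\Delta v+B(v,v)+h-\eta.$$
*If $y\in X^\infty$ and $\varepsilon_1:=|y-v(t_0)|_s+\int_J|r|_s\le\varepsilon_0$, then the solution of (2) with $u(t_0)=y$ exists on $J$, and $\sup_J|u-v|_s\le C\varepsilon_1$.*

*Proof.* The difference $z=u-v$ solves $\dot z-\nu\Delta z+B(v+z,z)+B(z,v)=-r$. We have the usual estimates $|(B(a,z),z)_s|\le C|a|_s|z|_s^2$ and $|B(z,v)|_s\le C|z|_s|v|_{s+1}$. They give
$$\tfrac{\mathrm d}{\mathrm dt}|z|_s\le C(|v|_{s+1}+|z|_s)|z|_s+|r|_s .$$
Gronwall's inequality yields the bound as long as $|z|_s\le1$. For small $\varepsilon_0$ this covers all of $J$. ∎

Fix $\nu$. Let $\mathcal K$ be the set of $\zeta\in X^\infty$ with the following property. For all $t_0\in[0,T)$, $y\in X^\infty$, and $\varepsilon>0$, there are a time $t_1\in(t_0,\min\{t_0+\varepsilon,T\})$ and a piecewise constant $E_*$-valued control such that the solution with $u(t_0)=y$ satisfies
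$$|u(t_1)-y-\zeta|_s+\int_{t_0}^{t_1}|u|_s\,\mathrm dt<\varepsilon.$$
We call this a *jump* by $\zeta$ with accuracy $\varepsilon$.

**Lemma 2.5.** $\mathcal K=X^\infty$.

*Proof.* Concatenating controls shows that $\mathcal K+\mathcal K\subset\mathcal K$. Also, $\mathcal K$ is closed in $X^\infty$ for the norm $|\cdot|_s$.

For $\zeta\in E_*$, apply Lemma 2.4 on an interval of length $\delta$, with $\eta=\zeta/\delta$ and $v=y+(t-t_0)\zeta/\delta$. Then $\int|r|_s=O(\delta)$, so $E_*\subset\mathcal K$.

Next we show that
$$\mathbb Rb\subset\mathcal K\quad\Longrightarrow\quad-B(b,b)\in\mathcal K.\tag{7}$$
Jump from $y$ by $\delta^{-1/2}b$ with accuracy $\delta$, arriving at a time $t'$. On $[t',t'+\delta]$ take $\eta=0$, and compare the solution with
$$v(t)=y+\delta^{-1/2}b-\frac{t-t'}{\delta}B(b,b).$$
The terms of order $\delta^{-1}$ cancel in $r$. Hence $\int|r|_s$ and $\int|v|_{s+1}$ are $O(\delta^{1/2})$, uniformly in $t'$. By Lemma 2.4, $|u-v|_s=O(\delta^{1/2})$. Finally jump by $-\delta^{-1/2}b$ with accuracy $\delta$. The total duration is less than $3\delta$, and letting $\delta\to0$ proves (7).

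Let $\mathcal G^j$ be the spaces generated by a basis of $E_*$, and suppose that $\mathcal G^j\subset\mathcal K$. Take $a\in E_*$, $b\in\mathcal G^j$, and $\rho>0$. By Lemma 3.2 and (7), $\rho^2B(a,a)\in\mathcal K$. Using (7) again,
$$\mathcal B(a,b)-\rho^{-2}B(b,b)=\rho^2B(a,a)-B(\rho a-\rho^{-1}b,\rho a-\rho^{-1}b)\in\mathcal K.$$
Letting $\rho\to\infty$ gives $\mathcal B(a,b)\in\mathcal K$, and thus $\mathcal G^{j+1}\subset\mathcal K$. By Theorem 3.1, $\mathcal P\subset\mathcal K$. The lemma follows by density. ∎

*Proof of part (A) of the Main Theorem.* Approximate $\tilde u$ within $\varepsilon$ in $L^1(I_T,X^s)$ by a step function with values in $X^\infty$, equal to $\hat u$ on its last interval. Apply Lemma 2.4 with $\eta=0$ and $v\equiv y$, for each of its finitely many values $y$. We obtain $\tau,\varepsilon'>0$ such that an uncontrolled solution starting within $\varepsilon'$ of $y$ stays within $\varepsilon$ of $y$ for a time $\tau$, or until time $T$.

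Refine the partition into $M$ intervals of length at most $\tau$. At the start of each interval, use Lemma 2.5 to jump to within $\varepsilon'$ of the corresponding value $y$. We may require that the jump ends inside the interval, and that $\int(|u|_s+|y|_s)<\varepsilon/M$ during the jump. Set $\eta=0$ on the rest of the interval. The left-hand side of (3) is then at most $(3+T)\varepsilon$. Since $\varepsilon$ is arbitrary, this proves (3).

Let $v$ be a solution satisfying (3) for a viscosity $\nu_0$. For a viscosity $\nu$ and the same control, its residual is $r=(\nu_0-\nu)\Delta v$. By Lemma 2.4, this control gives (3) for all $\nu\geq 0$ near $\nu_0$, with uniformly bounded solutions. Compactness of $[0,\nu_*]$ completes the proof. ∎

Five controls also suffice for the rougher data considered in [10].

**Corollary 2.6.** *Let $d=3$, $\nu>0$, $T>0$, $h\in L^2(I_T,H)$, $u_0,\hat u\in V$, and $\varepsilon>0$. There is $\eta\in L^\infty(I_T,E_*)$ with a solution $u\in C([0,T],V)\cap L^2(I_T,\mathrm D(A))$ such that $|u(T)-\hat u|_V<\varepsilon$.*

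*Proof.* By [10, Main Theorem], this holds with $\mathcal G^1$ in place of $E_*$ for any $({\tt L},\mathrm D(A))$-saturating set. Theorem 3.1 shows that a basis of $E_*$ is such a set. By Lemma 3.2, $\mathcal G^1\subset\mathcal F_{\tt B}(E_*)$. Finally, approximate controllability with controls in $\mathcal F_{\tt B}(E)$ implies the same with controls in $E$. This is the result of [12] stated for Lions conditions in [10, Theorem 2.2]. ∎

## 3. The saturating set

### 3.1. The lowest modes

From now on $\mathcal C$ is a basis of $E_*$, and $\mathcal G:=\mathcal G^\infty$.

**Theorem 3.1.** *For every $d\ge3$ and all side lengths, $\mathcal G=\mathcal P$. In particular, $\mathcal C$ is $({\tt L},\mathrm D(A))$-saturating.*

The proof is given in Section 3.5, after some preparation.

### 3.2. The expression for the bilinear term

Put $\lambda_i:=\pi^2/L_i^2$. The symbol $[k;w]$ is linear in $w$, and it does not depend on $w_i$ when $k_i=0$. Moreover,
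$$[\sigma k;\sigma w]=[k;w],\qquad [k;(\lambda_1k_1,\dots,\lambda_dk_d)]=0,\qquad [k;w]=\mathcal Y^k_w\ \text{ if }w\cdot k=0.\tag{8}$$
The second identity holds because the corresponding field is $-\nabla\prod_j\cos(k_j\theta_j)$.

For $w\cdot k=z\cdot m=0$ we have
$$\mathcal B([k;w],[m;z])=2^{-d}\sum_\sigma\big[m+\sigma k;\ (\sigma w\cdot m)z+(z\cdot\sigma k)\sigma w\big].\tag{9}$$
Indeed, in the coordinates $\theta$ the field $\mathcal Y^k_w$ is $2^{-d}\sum_\sigma\sigma w\sin(\sigma k\cdot\theta)$. Hence $(\mathcal Y^k_w\cdot\nabla)\mathcal Y^m_z$ is
$$4^{-d}\sum_{\sigma,\tau}(\sigma w\cdot\tau m)\,\tau z\,\sin\big((\sigma k+\tau m)\cdot\theta\big),$$
by the product formula for $\sin\cdot\cos$ and the symmetry $\tau\mapsto-\tau$. Replacing $\sigma$ by $\tau\sigma$ gives the first half of (9). The second half follows by exchanging the two fields.

For $a\in F_k$, where $k\in\{0,1\}^d$ has $r$ nonzero entries, write $a\star b:=2^r\mathcal B(a,b)$. If $w$ is supported in $\operatorname{supp}k$, this is the sum in (9) taken only over signs on $\operatorname{supp}k$, without the prefactor. By definition, $a\star\mathcal G\subset\mathcal G$.

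For $a_{ij}:=[e_i+e_j;e_i-e_j]$ and $z\cdot m=0$, we get
$$
\begin{aligned}
a_{ij}\star[m;z]={}&\sum_\pm\big[m\pm(e_i+e_j);\ \pm(m_i-m_j)z+(z_i+z_j)(e_i-e_j)\big]\\
&+\sum_\pm\big[m\pm(e_i-e_j);\ \pm(m_i+m_j)z+(z_i-z_j)(e_i+e_j)\big].
\end{aligned}\tag{10}
$$

When only the first three coordinates are involved, we omit the others. For example, $[201;1,0,-2]$ has frequency $(2,0,1,0,\dots,0)$. Let $c:=[111;1,-1,0]\in E_*$. If $z\cdot m=0$ and $z_3=0$, then (9) gives
$$c\star[m;z]=a_{12}\star\big([m+e_3;z]+[m-e_3;z]\big).\tag{11}$$

### 3.3. Cancellation of the self-interactions

A mode $a$ with three nonzero frequencies has $B(a,a)\ne0$ [10, Theorem 3.2]. Such terms are the reason for using $\mathcal G^1$ in [10]. In $E_*$ they cancel one another.

**Lemma 3.2.** *For each $a\in E_*$ there are finitely many $a_j\in E_*$ with $B(a,a)=-\sum_jB(a_j,a_j)$.*

*Proof.* Fix $k$ with $F_k\neq\{0\}$, and set
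$$\xi_i:=\pi k_i/L_i,\qquad \Phi:=\prod_j\cos(\xi_jx_j),\qquad \psi_i:=\sin(\xi_ix_i)\prod_{j\ne i}\cos(\xi_jx_j).$$
The space $F_k$ consists of the fields $(w_i\psi_i)_i$ with $w\cdot\xi=0$, and the nonzero $\psi_i$ have equal $L^2$ norms. So the sum of $W\otimes W$ over an orthonormal basis of $F_k$ is a multiple of
$$\operatorname{diag}(\psi_i^2)-|\xi|^{-2}\nabla\Phi\otimes\nabla\Phi .$$
The divergence of the first matrix is $-\nabla(\Phi^2)$, because $\psi_i^2+\Phi^2$ does not depend on $x_i$. The divergence of the second is also a gradient, because $\Delta\Phi=-|\xi|^2\Phi$.

Summing over $k$, we find $\sum_jB(W_j,W_j)=0$ for an orthonormal basis $(W_j)$ of $E_*$. This trace does not depend on the orthonormal basis. Choose one whose first element is parallel to $a$. ∎

### 3.4. A sign criterion

As in [10, Section 3.4], we mostly avoid computing Leray projections. We do so by duality.

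Throughout, $\varphi$ denotes an arbitrary linear functional on $\mathcal P$ that vanishes on $\mathcal G$. For $k\in\mathbb N^d$ define $\varphi^k\in\mathbb R^d$ by $\varphi([k;w])=\varphi^k\cdot w$. Then $F_k\subset\mathcal G$ if and only if $\varphi^k=0$ for all such $\varphi$. By (8),
$$\varphi^k_i=0\ \text{ if }k_i=0,\qquad\sum_i\lambda_ik_i\varphi^k_i=0.\tag{12}$$
Since all $\lambda_i$ are positive, we obtain the following criterion.

**(S)** *If the entries of $\varphi^k$ are all nonnegative, or all nonpositive, then $\varphi^k=0$.*

Every statement below is proved for arbitrary side lengths. It therefore remains true when the coordinates, together with the $\lambda_i$, are permuted.

### 3.5. Proof of Theorem 3.1

Call $k\in\mathbb N^d$ *exceptional* if its nonzero entries are, up to order, $(2,1,1)$, or $(n,1)$ or $(n,n)$ with $n\ge2$. Inequalities between frequencies are understood componentwise. We need three lemmas, proved in Sections 3.5.1–3.5.3.

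**Lemma 3.3.** *If $k$ is not exceptional, and $F_m\subset\mathcal G$ for all $m\le k$ with $m\ne k$, then $F_k\subset\mathcal G$.*

**Lemma 3.4.** *The spaces $F_{220}$, $F_{210}$, and $F_{211}$ are contained in $\mathcal G$.*

**Lemma 3.5.** *Let $n\ge3$. If $F_m\subset\mathcal G$ whenever $\max_im_i\le n-1$, then $F_{n10}$ and $F_{nn0}$ are contained in $\mathcal G$.*

We show by induction on $n\geq 2$ that $F_k\subset\mathcal G$ whenever $\max_ik_i\le n$.

**Base step.** For $n=2$, Lemma 3.4 covers the exceptional frequencies. Lemma 3.3 gives the others, by induction on $\sum_ik_i$.

**Induction step.** For $n\ge3$, Lemma 3.5 covers the new exceptional frequencies. Lemma 3.3 again gives the others. ∎

#### 3.5.1. Proof of Lemma 3.3

We may assume that $k\notin\{0,1\}^d$ and that $k$ has at least two nonzero entries. Put $v:=\varphi^k$.

For distinct $i,j\in\operatorname{supp}k$, let $m:=k-e_i-e_j$. Take $z$ supported in $\operatorname{supp}m$ with $z\cdot m=0$. Modulo lower frequencies, (10) is a positive multiple of
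$$[k;(k_i-k_j)z+(z_i+z_j)(e_i-e_j)].$$
(If $m_j=0$, the terms that differ by the $j$th sign coincide, and likewise for $i$.) Thus $\varphi$ vanishes on this element for every such $z$. Hence there is $\mu\in\mathbb R$, depending on $i,j$, with
$$(k_i-k_j)v_l+(v_i-v_j)(\delta_{li}+\delta_{lj})=\mu m_l,\qquad l\in\operatorname{supp}m.\tag{13}$$

• *The case $k_i>k_j\ge2$ for some $i,j$.* Subtracting the equations for $l=i$ and $l=j$ gives $\mu=v_i-v_j$. Then $(k_i-k_j)v=\mu(k-2e_i-2e_j)$, and (S) applies.

In the remaining cases, all entries of $k$ lie in $\{0,1,n\}$ for some $n\ge2$. Let $I:=\{i\mid k_i=n\}$ and $J:=\{j\mid k_j=1\}$. Since $k$ is not exceptional, $|I|+|J|\ge3$.

• *The case $J=\emptyset$.* Taking $l\notin\{i,j\}$ in (13) gives $\mu=0$, and then $v_i=v_j$. This holds for all $i,j\in I$, so (S) applies.

• *The case $J\ne\emptyset$.* Put $y_l:=v_l/k_l$ for $l\in I\cup J$. Eliminating $\mu$ from (13) gives
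$$n^2y_i-y_j=(n-1)^2y_l,\qquad i\in I,\quad j\in J,\quad l\in(I\cup J)\setminus\{i,j\}.$$
If $|I|\ge2$, take $l\in I$ and exchange $i$ and $l$. This shows that $y$ is constant on $I$, and then $y_j=(2n-1)y_i$ for all $j\in J$.

If $I=\{i\}$, then $n^2y_i=y_j+(n-1)^2y_l$ for all distinct $j,l\in J$. Since $k$ is not exceptional, either $n\ge3$ or $|J|\ge3$. In both situations $y$ must be constant on $J$, and $y_i$ has the same sign.

So (S) applies in every case. ∎

#### 3.5.2. Proof of Lemma 3.4

Define
$$Q_n:=[20n;1,0,0]+[02n;0,1,0],\qquad R_n:=[22n;n,-n,0]+[20n;n,0,-2]-[02n;0,n,-2].$$
Formula (10) gives
$$a_{12}\star[11n;1,-1,0]=4Q_n,\qquad a_{12}\star[11n;n,n,-2]=2R_n.\tag{14}$$
In particular $Q_1,R_1\in\mathcal G$. It also gives
$$a_{13}\star a_{23}=2[110;1,1,0]-2[112;1,1,-2],\qquad\text{so}\quad[112;1,1,-2]\in\mathcal G.\tag{15}$$

With $\Lambda:=\lambda_1+\lambda_2+4\lambda_3$, we have
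$$(1,1,-2)+\tfrac2\Lambda(\lambda_1,\lambda_2,2\lambda_3)=\big(1+\tfrac{\lambda_1+\lambda_2}\Lambda\big)(1,1,-1)+\tfrac{\lambda_1-\lambda_2}\Lambda(1,-1,0).$$
Thus (8) and (15) show that
$$g:=[112;1,1,-1]+\mu[112;1,-1,0]\in\mathcal G\qquad\text{for some }|\mu|<1.\tag{16}$$

• **Step 1: generating $F_{220}$ and $F_{222}$.** By (11) and (14), $c\star c=4Q_2$ and $a_{12}\star g=R_2+4\mu Q_2$. Hence $Q_2,R_2\in\mathcal G$. By (12) we may write
$$\varphi^{022}=t_1(0,\lambda_3,-\lambda_2),\qquad\varphi^{202}=t_2(-\lambda_3,0,\lambda_1),\qquad\varphi^{220}=t_3(\lambda_2,-\lambda_1,0).$$
The relation $\varphi(Q_2)=0$ and its cyclic permutations give $t_1=t_2=t_3=:t$. The relation $\varphi(R_2)=0$ reads
$$\varphi^{222}_1-\varphi^{222}_2=t(\lambda_1+\lambda_2+2\lambda_3).$$
Summing its cyclic permutations gives $t=0$. Then $\varphi^{222}$ has three equal entries, and it vanishes by (S).

• **Step 2: generating $F_{311}$.** Let $f:=[201;1,0,-2]$ and $f':=[021;0,1,-2]$. By (8),
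$$Q_1=\frac{\lambda_3}{4\lambda_1+\lambda_3}f+\frac{\lambda_3}{4\lambda_2+\lambda_3}f',\qquad R_1=[221;1,-1,0]+f-f'.\tag{17}$$
By (11) and Step 1,
$$2a_{12}\star[221;1,-1,0]=c\star[220;1,-1,0]\in\mathcal G.$$
Applying $a_{12}\star$ to (17) therefore puts two independent combinations of $a_{12}\star f$ and $a_{12}\star f'$ in $\mathcal G$. It follows that
$$a_{12}\star f=2[311;3,-1,-4]+2[111;-1,1,4]\in\mathcal G.$$
For $v:=\varphi^{311}$ we get $3v_1=v_2+4v_3$. Exchanging the indices 2 and 3 gives $3v_1=4v_2+v_3$. So $v$ is a multiple of $(5,3,3)$, and it vanishes by (S).

In particular $F_{113}\subset\mathcal G$, and (14) gives $Q_3,R_3\in\mathcal G$.

• **Step 3: generating $F_{201}$.** By (12) and $\varphi(Q_n)=0$, for $n\in\{1,3\}$ we may write
$$\varphi^{20n}=\tau_n(n\lambda_3,0,-2\lambda_1),\qquad\varphi^{02n}=-\tau_n(0,n\lambda_3,-2\lambda_2).$$
By (11), $c\star[112;1,-1,0]=4Q_1+4Q_3\in\mathcal G$. In view of (16), $\mathcal G$ also contains
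$$
\begin{aligned}
c\star[112;1,1,-1]={}&[223;1,-1,0]+[203;1,0,-2]-[023;0,1,-2]\\
&+[221;3,-3,0]+[201;3,0,-2]-[021;0,3,-2].
\end{aligned}
$$
Subtracting $\frac13R_3+3R_1$ and applying $\varphi$, we find
$$\varphi^{203}_3-\varphi^{023}_3=3(\varphi^{201}_3-\varphi^{021}_3).$$
This means that $\tau_3=3\tau_1$. Consequently $\varphi$ vanishes on
$$a_{23}\star[012;0,-2,1]=[023;0,1,0]-9[021;0,1,0].$$

Now exchange the indices 2 and 3 in the first identity of (17). We see that $\mathcal G$ contains a combination of $[210;1,-2,0]$ and $[012;0,-2,1]$ with positive coefficients. So $\varphi$ vanishes also on
$$a_{23}\star[210;1,-2,0]=2[221;1,-4,2]-2[201;1,0,2].$$
Put $y:=\varphi^{221}$. This relation, and the one obtained by exchanging the indices 1 and 2, read
$$y_1-4y_2+2y_3=\tau_1(\lambda_3-4\lambda_1),\qquad y_2-4y_1+2y_3=-\tau_1(\lambda_3-4\lambda_2).$$
Hence $5(y_1-y_2)=\tau_1(2\lambda_3-4\lambda_1-4\lambda_2)$. On the other hand, $\varphi(R_1)=0$ gives $y_1-y_2=-\tau_1(2\lambda_3+4\lambda_1+4\lambda_2)$. Therefore
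$$\tau_1(16\lambda_1+16\lambda_2+12\lambda_3)=0,$$
and $\varphi^{201}=0$.

• **Step 4: generating $F_{112}$.** By (9) and (10), the following identities hold modulo $F_{110}$:
$$
\begin{aligned}
\tfrac12a_{12}\star[202;1,0,-1]&\equiv[312;3,-1,-2]+[112;-1,1,2],\\
a_{13}\star[211;1,0,-2]&\equiv[312;0,0,-1]+[310;6,0,0]+[112;0,0,9],\\
a_{13}\star[211;0,1,-1]&\equiv[312;-1,1,0]+[310;1,3,0]+[112;1,-3,4],\\
\tfrac12c\star f&\equiv[312;1,1,-4]+[310;5,-3,0]+[112;1,3,4].
\end{aligned}\tag{18}
$$
All four left-hand sides lie in $\mathcal G$. For the first and the last, this follows from Steps 1 and 3. The second equals $\frac12[111;1,0,-1]\star f$, by (11) with the indices 2 and 3 exchanged. For the third, exchange the indices 1 and 3 in (16) to get
$$-[211;1,0,-2]+(1-\mu')[211;0,1,-1]\in\mathcal G,\qquad|\mu'|<1,$$
and apply $a_{13}\star$.

By (15) we may write $\varphi^{112}=(\kappa+\rho,\kappa-\rho,\kappa)$. Put $\beta:=\varphi^{312}$, $\zeta:=\varphi^{310}$, and $t:=\beta_3$. Applying $\varphi$ to (18) and solving the four equations gives
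$$6\beta_1=7t-5\kappa+2\rho,\quad 2\beta_2=3t-\kappa-2\rho,\quad 6\zeta_1=t-9\kappa,\quad 18\zeta_2=-3t-5\kappa-16\rho.\tag{19}$$
In particular,
$$3\beta_1-\beta_2=2t-2\kappa+2\rho,\qquad 9(3\zeta_1-\zeta_2)=6t-38\kappa+8\rho.$$
The same formulas hold with the indices 1 and 2 exchanged. This replaces $\rho$ by $-\rho$ and $t$ by $t':=\varphi^{132}_3$.

By Step 1, for $n\in\{0,2\}$ the space $\mathcal G$ contains
$$\tfrac12a_{12}\star[22n;1,-1,0]=[31n;3,-1,0]+[13n;-1,3,0].$$
The case $n=2$ gives $t+t'=2\kappa$, and the case $n=0$ gives $6(t+t')=76\kappa$. Thus $\kappa=0$.

Suppose that $\rho\ne0$. Then (12) for $\varphi^{112}$ forces $\lambda_1=\lambda_2$. By (19), condition (12) for $\beta$ becomes $(5\lambda_1+2\lambda_3)t=0$, so $t=0$. Then $\zeta=(0,-8\rho/9,0)$, which contradicts (S). Hence $\varphi^{112}=0$. ∎

#### 3.5.3. Proof of Lemma 3.5

• **Step 1: generating $F_{n10}$.** The following products lie in $\mathcal G$. We omit the terms with first frequency $n-2$, which lie in $\mathcal G$ by assumption.
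$$
\begin{aligned}
\tfrac12a_{12}\star[(n-1,0,2);2,0,1-n]&\equiv[n12;2n,-2,-(n-1)^2],\\
a_{13}\star[(n-1,1,1);1,0,1-n]&\equiv[n12;0,0,-(n-2)^2]+[n10;2n,0,0],\\
a_{13}\star[(n-1,1,1);0,1,-1]&\equiv[n12;-1,n-2,3-n]+[n10;1,n,0],\\
\tfrac12c\star[(n-1,0,1);1,0,1-n]&\equiv[n12;1,n-2,-(n-1)^2]+[n10;2n-1,-n,0].
\end{aligned}
$$
The sum of the last two lines minus the second is $(n-2)[n12;0,2,-3]$. So $\beta:=\varphi^{n12}$ satisfies $2\beta_2=3\beta_3$. The first line gives $2n\beta_1=2\beta_2+(n-1)^2\beta_3$. By (S), $\beta=0$. The second line now gives $\varphi^{n10}_1=0$, and so $\varphi^{n10}=0$ by (12).

• **Step 2: generating $F_{nn0}$.** Step 1 and repeated use of Lemma 3.3 give $F_m\subset\mathcal G$ whenever $\max_im_i\le n$ and at most one entry of $m$ equals $n$. Modulo these spaces,
$$
\begin{aligned}
a_{12}\star[(n-1,n-1,2);1,1,1-n]&\equiv2[nn2;1,-1,0],\\
c\star[(n-1,n-1,1);1,1,2-2n]&\equiv(4-2n)[nn2;1,-1,0]+2n[nn0;1,-1,0].
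\end{aligned}
$$
Both products lie in $\mathcal G$. Hence so does $[nn0;1,-1,0]$, which spans $F_{nn0}$. ∎

## 4. Final Remarks

The circulations also restrict which modes may be forced. The edge integrals of $\mathcal Y^k_w$ equal those of $\mathcal Y^{\bar k}_{\bar w}$, where $\bar k\in\{0,1\}^d$ is $k$ modulo 2 and $\bar w_i=w_i/k_i$ for odd $k_i$. For $d=3$, choose a nonzero cycle whose circulation vanishes on the three-dimensional space $F_{110}\oplus F_{101}\oplus F_{011}$. It then vanishes on every $F_k$ such that $k$ has an even entry. Forcing any number of these modes does not control the Euler system in the uniform norm, although their frequencies generate $\mathbb Z^3$. By the proof of part (B), it does not give tracking in $L^1(I_T,C^2(\overline\Omega))$ for any $\nu\ge0$ either. Thus generating the lattice, which is the criterion on the torus [7], is not sufficient in a rectangle.

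Identity (5) holds, with the same proof, in any convex polyhedron of $\mathbb R^3$. If the polyhedron has $F$ faces, its edge graph has $F-1$ independent cycles. We do not know whether $F-1$ actuators suffice in that generality, since our construction uses the explicit eigenfunctions of the rectangle.
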